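# Exact rates of inversion-free parameter estimation for Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator of Anitescu, Chen and Stein (ACS) fits the covariance parameters of a Gaussian random field without solving a linear system. Keshavarz, Scott and Nguyen bounded its error by $\sqrt{n^{-1}\ln n}$ on perturbed lattices in $\mathbb R^d$, for covariances that decay like $|h|^{-d-1}$. We determine its worst-case rate, and also the minimax rate, for every decay exponent $\alpha>0$. The ACS estimator has uniform rate $n^{-1/2}$ exactly when $\alpha>3d/4$, and it is uniformly consistent exactly when $\alpha>d/2$. The minimax rate is $n^{-1/2}$, $\sqrt{n^{-1}\ln n}$ or $n^{-\alpha/d}$ according as $\alpha$ is above, at or below $d/2$. A banded ACS estimator attains it for every $\alpha$. The upper bounds are nonasymptotic and need no lattice structure, minimum spacing or differentiability. We also show that the earlier guarantee for arbitrary stationary points fails in general, and we prove it, without the logarithm, for three standard isotropic families with unknown variance, range and shape.

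## 1. Introduction

Gaussian random fields are a standard model for spatial data, and predictions from them depend on covariance parameters that must be estimated. Maximum likelihood is well understood when the sampling region grows with the sample size $n$ [4, 19]. The version surveyed by Bachoc [5] gives asymptotic normality for separated sites and a positive spectral density, provided the covariance and three of its parameter derivatives decay like $|h|^{-d-\epsilon}$. Evaluating the likelihood, however, requires solving large linear systems.

Anitescu, Chen and Stein [2] avoid this by matching the covariance matrix to the outer product of the data in the Frobenius norm. The closest work to ours is the analysis of their method by Keshavarz, Scott and Nguyen [16], whose arXiv numbering we use. Their Theorem 3.1 gives the error bound $\sqrt{n^{-1}\ln n}$ on a perturbed lattice when the covariance and its parameter gradient decay like $|h|^{-d-1}$. Their lower bound is $n^{-1/2}$. With three derivatives and a stronger identifiability condition they also state a limit theorem, which gives order $n^{-1/2}$ at a fixed parameter. The sequel [15] studies a block diagonal version for Matérn fields on a fixed domain.

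Slower decay has been studied mainly through limit theorems for quadratic forms on regular grids. There the threshold $3d/4$ corresponds to the conditions of Fox and Taqqu [10] and Avram [3]. The threshold $d/2$ is familiar for sample covariances [11, 18]. These results describe particular statistics and do not bound the error of an arbitrary estimator from below. Indeed, maximum likelihood keeps the rate $n^{-1/2}$ for long memory time series with a regular spectral pole [9].

**Outline of main results.** Suppose that the covariance and its Lipschitz constant in the parameter are $O((1+|h|)^{-\alpha})$, and that the parameter is identifiable from bounded lags. We establish the following worst-case rates, each with matching upper and lower bounds.

| Decay exponent | ACS estimator | Minimax rate, attained by banded ACS |
|---|---|---|
| $\alpha>3d/4$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\alpha=3d/4$ | $\sqrt{n^{-1}\ln n}$ | $n^{-1/2}$ |
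| $d/2<\alpha<3d/4$ | $n^{1-2\alpha/d}$ | $n^{-1/2}$ |
| $\alpha=d/2$ | $1$ | $\sqrt{n^{-1}\ln n}$ |
| $0<\alpha<d/2$ | $1$ | $n^{-\alpha/d}$ |

The individual contributions are as follows.

(a) Theorem 3.1 removes the logarithm from [16, Theorem 3.1], replaces the exponent $d+1$ by any $\alpha>3d/4$, and covers all designs of bounded density. Theorem 3.2 and Corollary 3.1 show that $3d/4$ cannot be lowered, even for the Cauchy covariance.

(b) Proposition 3.1 is a counterexample to [16, Theorem 3.2], which asserts that all stationary points are consistent. Theorem 3.3 proves the assertion for the isotropic Matérn, powered exponential and rational quadratic families.

(c) Theorem 3.4 gives the table. For $\alpha\le d/2$ it shows that no method, including maximum likelihood, achieves $n^{-1/2}$ uniformly.

(d) Theorem 3.5 gives asymptotic normality for $\alpha>3d/4$ with one derivative instead of three.

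**Plan of the paper.** Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Section 5, with supporting lemmas in the Appendix.

**Notation.** We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\langle\cdot,\cdot\rangle$ the associated inner product. KL is the Kullback–Leibler divergence. Put $\beta=\alpha/d$, $\lambda_n=\sum_{k=1}^nk^{-\beta}$ and

$$
\psi_n(\gamma)=\Big(\frac1n\sum_{k=1}^nk^{-2\max(\gamma,0)}\Big)^{1/2}\asymp
\begin{cases}
n^{-1/2},&\gamma>1/2,\\
\sqrt{n^{-1}\ln n},&\gamma=1/2,\\
n^{-\max(\gamma,0)},&\gamma<1/2.
\end{cases}
$$

The positive constants $c,C$ may change from line to line. They depend only on $d$, the parameter dimension and the constants in the hypotheses, and never on $n$.

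## 2. Problem set up and the estimation algorithms

A centered stationary Gaussian field on $\mathbb R^d$ has covariance $R(\cdot,\eta_0)$, where

$$
R(h,\eta)=\phi K(h,\theta),\qquad \eta=(\phi,\theta)\in\Omega=\mathcal I\times\Theta\subset\mathbb R^{m+1},
$$

and each $K(\cdot,\theta)$ is a correlation function. The vector $Y$ contains the values of one realization at deterministic sites $s_1,\dots,s_n$. Write $R_n(\eta)=[R(s_i-s_j,\eta)]_{i,j}$ and $\Sigma=R_n(\eta_0)$. These matrices may be singular.

**Assumption 2.1.** There is $\kappa$ such that $\#\{j:|s_j-s_i|\le r\}\le\kappa(1+r)^d$ for all $i$ and all $r\ge0$.

This allows holes, irregular regions and arbitrarily close sites. The *perturbed lattices* of [16] have $n=N^d$ and $|s_i-v_i|_\infty\le\delta<1/2$, where the $v_i$ enumerate $\{1,\dots,N\}^d$. They satisfy the assumption with $\kappa=3^d$.

The ACS estimator $\hat\eta_n$ is any measurable maximizer over $\Omega$ of

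$$
F_n(\eta)=\frac1n\Big\{Y^\top R_n(\eta)Y-\frac12\|R_n(\eta)\|_F^2\Big\}.
$$

For $\rho\le\infty$, obtain $R_n^\rho(\eta)$ from $R_n(\eta)$ by setting the entries with $|s_i-s_j|>\rho$ to zero. Using $R_n^\rho$ in place of $R_n$ defines $F_n^\rho$ and the *banded estimator* $\hat\eta_n^\rho$. For fixed finite $\rho$, one evaluation costs $O(n)$ operations once the nearby pairs are listed. Least squares on short lags is a classical device in geostatistics [8, 17] and is related to the blocking in [15]. Our contribution concerns its optimality.

## 3. Main results

### 3.1 Consistency and the convergence rate

**Assumption 3.1.** There are positive constants $r_1,M,L,\alpha$ for which the following hold.

**(B1)** $\mathcal I\subset(0,\infty)$ is a compact interval and $\Theta$ is compact.

**(B2)** For all $\eta,\eta'\in\Omega$,

$$
\|R_n^{r_1}(\eta)-R_n^{r_1}(\eta')\|_F^2\ge nM^2|\eta-\eta'|^2 .
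$$

**(B3)** For all $h\in\mathbb R^d$ and $\eta,\eta'\in\Omega$,

$$
|R(h,\eta)|\le\frac{L}{(1+|h|)^{\alpha}},\qquad |R(h,\eta)-R(h,\eta')|\le\frac{L|\eta-\eta'|}{(1+|h|)^{\alpha}}.
$$

Together with Assumption 2.1, these conditions imply $\operatorname{diam}\Omega\le C$.

**Remark 3.1.** The hypotheses of [16, Theorem 3.1] imply Assumption 3.1. Their gradient bound (A3), integrated along segments as in their Proposition A.1, gives (B3) with $\alpha=d+1$.

For $\theta\ne\theta'$, their condition (A2) supplies in every row a nonzero lag $h$ with $|h|\le r_1$ and $|K(h,\theta)-K(h,\theta')|\ge M'|\theta-\theta'|$. At that lag,

$$
|R(h,\eta)-R(h,\eta')|\ge(\min\mathcal I)M'|\theta-\theta'|-|\phi-\phi'|.
$$

The diagonal entry of the same row controls $|\phi-\phi'|$, and (B2) follows.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold with $\alpha>d/2$. For every $n$, every $\eta_0\in\Omega$ and every $t\ge1$, with probability at least $1-e^{-t}$,*

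$$
|\hat\eta_n-\eta_0|\le C\Big\{\psi_n(2\beta-1)\sqrt t+\frac{\lambda_n^2}{n}\,t\Big\}\le C't\,\psi_n(2\beta-1).\tag{3.1}
$$

*In particular, $\sup_{\eta_0\in\Omega}\mathbb E|\hat\eta_n-\eta_0|^2\le C/n$ whenever $\alpha>3d/4$.*

The next result bounds the error from below in each individual model. It assumes nothing about the design or the decay.

**Theorem 3.2.** *Assume (B1). Let $G$ be a symmetric matrix such that, for all $i,j,\eta,\eta'$,*

$$
|R_n(\eta)_{ij}|\le G_{ij},\qquad|R_n(\eta)_{ij}-R_n(\eta')_{ij}|\le G_{ij}|\eta-\eta'|.
$$

*Let $\Delta$ be the distance from $\phi_0$ to the endpoints of $\mathcal I$. For each $\epsilon\in(0,1)$ there is $c=c(\epsilon,m)>0$ such that, with probability at least $1-\epsilon$,*

$$
|\hat\eta_n-\eta_0|\ge\min\Big\{\Delta,\ c\,\frac{\|\Sigma^2\|_F}{\|G\|_F^2}\Big\}.\tag{3.2}
$$

**Corollary 3.1.** *Let a fixed family satisfy Assumption 3.1 on a sequence of perturbed lattices, with $\alpha\ne d/2$ and $\phi_0$ interior to $\mathcal I$. If $\alpha\le3d/4$, suppose also that $R(h,\eta_0)\ge c_0(1+|h|)^{-\alpha}$ for some $c_0>0$. Then for each $\epsilon>0$ there are $c,C>0$ such that, for all $n$,*

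$$
\Pr\{c\,\psi_n(2\beta-1)\le|\hat\eta_n-\eta_0|\le C\psi_n(2\beta-1)\}\ge1-\epsilon .
$$

The corollary applies to the Cauchy covariance $\phi(1+|h|^2/\theta)^{-\alpha/2}$. For this family the ACS estimator loses the parametric rate when $\alpha\le 3d/4$, and it is inconsistent when $\alpha<d/2$.

We turn to stationary points, meaning points of $\Omega$ at which $\nabla F_n=0$. Identifiability and smoothness alone do not control them.

**Proposition 3.1.** *There is a family on the regular lattice that satisfies all hypotheses of [16, Theorem 3.2], and an interior $\eta_0$, with the following property. With probability tending to one, $F_n$ has an interior local maximum at distance more than $3$ from $\eta_0$.*

The step of the proof in [16] that fails is the asserted lower bound on $|\langle u_1,u_2\rangle|$ at the end of its Claim 2.

The conclusion does hold for the usual isotropic families. Let $\eta=(\phi,a,\nu)$ range over a compact box in $(0,\infty)^3$ with nonempty interior. Put $r=|h|$, and let $K$ be one of

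$$
\frac{2^{1-\nu}}{\Gamma(\nu)}(2\sqrt a\,r)^\nu\mathfrak K_\nu(2\sqrt a\,r),\qquad e^{-ar^\nu}\ \ (\nu\le2),\qquad(1+r^2/a)^{-\nu}\ \ (\nu>d/4).\tag{3.3}
$$

Here $\mathfrak K_\nu$ is the modified Bessel function of the second kind. These are the Matérn, powered exponential and rational quadratic families. Set $\alpha=d+1$ for the first two, and fix any $\alpha\in(d/2,\,2\min_\Omega\nu)$ for the third.

**Assumption 3.2.** There are $c_1>0$ and disjoint compact intervals $I_1,I_2,I_3\subset(0,\infty)$, each of which contains $|s_i-s_j|$ for at least $c_1n$ pairs $(i,j)$.

Every perturbed lattice with $N\ge18d$ satisfies this with $c_1=1/2$ and $I_l=[3ld-\sqrt d,\,3ld+\sqrt d]$. To see it, use the pairs that are $3ld$ steps apart along the first axis.

**Theorem 3.3.** *Under Assumptions 2.1 and 3.2, each family in (3.3) satisfies Assumption 3.1. For $t\ge1$, with probability at least $1-e^{-t}$, every stationary point $\eta$ of $F_n$ satisfies*

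$$
|\eta-\eta_0|\le Ct\,\psi_n(2\beta-1),
$$

*where $C$ may depend on $\Omega$. If $\eta_0$ is interior, then with probability tending to one $F_n$ has exactly one stationary point, and it is the global maximizer.*

This gives the rate $n^{-1/2}$ for the first two families. It gives the same rate for the third when $\min_\Omega\nu>3d/8$, which includes the range $\nu>d/2$ considered in [16].

### 3.2 Minimax optimality and asymptotic normality

A *model* is a design together with a covariance family. Let $\mathfrak M_n$ be the set of models that satisfy Assumptions 2.1 and 3.1 with given $d,m,\kappa,r_1,M,L,\alpha$. Define

$$
\mathcal R_n(\rho)=\sup_{\mathfrak M_n}\ \sup_{\eta_0}\mathbb E|\hat\eta_n^\rho-\eta_0|,\qquad
\mathcal R_n^*=\sup_{\mathfrak M_n}\ \inf_{\tilde\eta}\ \sup_{\eta_0}\mathbb E|\tilde\eta-\eta_0|.
$$

Thus $\mathcal R_n(\infty)$ is the worst-case risk of the ACS estimator. The infimum in $\mathcal R_n^*$ runs over all estimators, and they may use full knowledge of the model.

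**Theorem 3.4.** *Fix $\alpha>0$ and $r_1\le\rho<\infty$.*

*(a) In every model of $\mathfrak M_n$ and for every $t\ge1$, with probability at least $1-e^{-t}$,*

$$
|\hat\eta_n^\rho-\eta_0|\le Ct\,\psi_n(\beta).
$$

*(b) Let $m\ge1$, $\kappa\ge3^d$ and $r_1\ge1$. Let $M$ be small enough and $L$ large enough in terms of $d$ and $\alpha$. Then, for $n=N^d$ and all large $N$,*

$$
\mathcal R_n(\infty)\asymp\psi_n(2\beta-1),\qquad\mathcal R_n^*\asymp\mathcal R_n(\rho)\asymp\psi_n(\beta).
$$

*The lower bounds already hold on the regular lattice.*

The choice of $\rho$ does not involve $\alpha$, so a single estimator is rate optimal for all decay exponents.

For the last result, write $\dot R_k=\partial R_n(\eta_0)/\partial\eta_k$ and

$$
H_n=\frac1n\big[\langle\dot R_k,\dot R_l\rangle\big]_{k,l},\qquad V_n=\frac2n\big[\operatorname{tr}(\Sigma\dot R_k\Sigma\dot R_l)\big]_{k,l}.
$$

**Theorem 3.5.** *Let a fixed family and a sequence of designs satisfy Assumptions 2.1 and 3.1 with $\alpha>3d/4$, and let $\eta_0$ be interior to $\Omega$. Suppose that $\nabla_\eta R(h,\eta)$ exists for $\eta$ near $\eta_0$ and tends to $\nabla_\eta R(h,\eta_0)$ as $\eta\to\eta_0$, uniformly on bounded sets of $h$. Then $H_n$, $H_n^{-1}$ and $V_n$ are bounded. Moreover, the bounded Lipschitz distance between the law of $\sqrt n(\hat\eta_n-\eta_0)$ and $\mathcal N(0,H_n^{-1}V_nH_n^{-1})$ tends to zero.*

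## 4. Discussion

The two thresholds come from two different traces. The fluctuations of the ACS objective are governed by $\operatorname{tr}\Sigma^4$, because the covariance enters both the weights and the law of the data. Banding bounds the operator norm of the weights and leaves $\operatorname{tr}\Sigma^2$. For $\alpha\le3d/4$, discarding distant pairs therefore improves the worst-case rate as well as the cost.

Two questions remain open.

(a) The least favorable families for $\alpha\le d/2$ depend on $n$, as the definition of $\mathcal R_n^*$ permits. A particular long memory family may admit a faster rate [9]. We do not construct an inversion-free estimator that is optimal for each individual family in this range.

(b) Theorem 3.3 counts zeros of functions of one variable, so it does not cover geometric anisotropy. The other upper bounds do. Whether the anisotropic Matérn objective has spurious stationary points is not settled here.

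## 5. Proofs of the main results

For a symmetric matrix $A$, put $Q(A)=Y^\top AY-\operatorname{tr}(\Sigma A)$. With $D_\eta=R_n^\rho(\eta)-R_n^\rho(\eta_0)$ we have $\langle D_\eta,R_n^\rho(\eta_0)\rangle=\langle D_\eta,\Sigma\rangle$. Hence

$$
n\{F_n^\rho(\eta)-F_n^\rho(\eta_0)\}=Q(D_\eta)-\tfrac12\|D_\eta\|_F^2.\tag{5.1}
$$

We take $\rho=\infty$ unless stated otherwise. A family of symmetric matrices $A_u$ is said to have *constants* $(L_F,L_{\rm op})$ if, for all $u,u'$,

$$
\|\Sigma^{1/2}(A_u-A_{u'})\Sigma^{1/2}\|_F\le L_F|u-u'|,\qquad\|\Sigma^{1/2}(A_u-A_{u'})\Sigma^{1/2}\|\le L_{\rm op}|u-u'|.
$$

One may always take $L_{\rm op}=L_F$. We write $E$ for the envelope matrix $[(1+|s_i-s_j|)^{-\alpha}]_{i,j}$.

The examples use the tent function $T(x)=\prod_{k=1}^d(1-|x_k|)_+$, whose Fourier transform $\hat T$ is nonnegative. For a finitely supported positive definite sequence $g$ on $\mathbb Z^d$, define

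$$
\tilde g(h)=\sum_{z\in\mathbb Z^d}g(z)T(h-z).\tag{5.2}
$$

This function is continuous, agrees with $g$ on $\mathbb Z^d$ and has Fourier transform $\hat g\hat T\ge0$. It is therefore a covariance function on $\mathbb R^d$.

### Proof of Theorem 3.1

Let $A=R_n(\eta)-R_n(\eta')$. Entrywise domination in (B3) gives

$$
\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2=\operatorname{tr}(\Sigma A\Sigma A)\le L^4|\eta-\eta'|^2\operatorname{tr}E^4,\qquad
\|\Sigma^{1/2}A\Sigma^{1/2}\|\le L^2\|E\|^2|\eta-\eta'|.
$$

By Lemma A.1, the family $R_n(\eta)$ has constants

$$
L_F=Cn\psi_n(2\beta-1),\qquad L_{\rm op}=C\lambda_n^2.\tag{5.3}
$$

Proposition A.1 now gives the first inequality in (3.1).

For the second, suppose first that $\beta<1$. Then $\lambda_n^2/n\le Cn^{1-2\beta}\le C\psi_n(2\beta-1)$. If $\beta\ge1$, then $\lambda_n\le1+\ln n$, while $\psi_n\ge n^{-1/2}$ always. Integrating the tail gives the moment bound. ∎

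The derivation of (5.3) applies to any symmetric family whose increments are bounded entrywise by $C|u-u'|E$. We use this again below.

### Proof of Theorem 3.2

Let $r$ be the right side of (3.2), and suppose $|\hat\eta_n-\eta_0|<r$. Then $\hat\phi_n$ is interior to $\mathcal I$, so $\partial_\phi F_n(\hat\eta_n)=0$. This equation says that $Y^\top R_n(\hat\eta_n)Y=\|R_n(\hat\eta_n)\|_F^2$, or equivalently

$$
Q(\Sigma)=\langle D_{\hat\eta_n},R_n(\hat\eta_n)\rangle-Q(D_{\hat\eta_n}).
$$

The inner product is at most $r\|G\|_F^2$ in absolute value. Since $\operatorname{tr}G^4\le\|G\|_F^4$, the family $R_n(\eta)$ has constants $L_F=L_{\rm op}=\|G\|_F^2$. Apply Lemma A.2 with $t=1+\ln(1/\epsilon)$. Outside an event of probability at most $\epsilon/2$, our supposition implies

$$
|Q(\Sigma)|\le(1+2C_0t)\,r\|G\|_F^2\le(1+2C_0t)\,c\,\|\Sigma^2\|_F.\tag{5.4}
$$

The Carbery–Wright inequality [7] states that a nonzero polynomial $P$ of degree at most two in independent standard Gaussian variables satisfies

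$$
\Pr\{|P|\le x(\mathbb EP^2)^{1/2}\}\le C\sqrt x,\qquad x>0,
$$

with an absolute constant $C$. Here $\mathbb EQ(\Sigma)^2=2\|\Sigma^2\|_F^2$. Thus (5.4) has probability at most $\epsilon/2$ when $c$ is small enough. ∎

### Proof of Corollary 3.1

The upper bound follows from Theorem 3.1 if $\alpha>d/2$, and from $\operatorname{diam}\Omega\le C$ otherwise. For the lower bound we apply Theorem 3.2 with $G=LE$.

Let $\alpha>d/2$. Then $\|G\|_F^2\le Cn$, so it suffices to show that $\|\Sigma^2\|_F\ge cn\psi_n(2\beta-1)$. For $\alpha>3d/4$ this follows from $(\Sigma^2)_{ii}\ge\phi_0^2$.

For $d/2<\alpha\le3d/4$, put $w_{ij}=1+|v_i-v_j|_\infty$, which is comparable to $1+|s_i-s_j|$. For each integer $w\le N$, at least $w^d$ indices $k$ have $w_{ik}\le w$. Summing over those with $w_{ik}\le w_{ij}$, for which $w_{kj}\le2w_{ij}$, gives

$$
(\Sigma^2)_{ij}\ge c\,w_{ij}^{\,d-2\alpha}.
$$

The $k$th smallest $w_{ij}$ in row $i$ is at most $\lceil k^{1/d}\rceil$. Hence $\|\Sigma^2\|_F^2\ge cn\sum_{k\le n}k^{-2(2\beta-1)}$, as required.

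Finally, let $\alpha<d/2$. Every entry of $\Sigma$ is at least $cn^{-\beta}$. By Lemma A.1,

$$
\|\Sigma^2\|_F\ge\|\Sigma\|^2\ge cn^{2-2\beta}\ge c'\|G\|_F^2 .\qquad∎
$$

### Proof of Proposition 3.1

Take $d=1$, $s_i=i$, $\Omega=[1/2,2]\times[-1,4]$ and $\eta_0=(1,0)$. Let $g_\theta$ be the even sequence with $g_\theta(0)=1$,

$$
(g_\theta(1),\dots,g_\theta(4))=\tfrac1{10}(\cos\theta,\ \sin\theta,\ \cos2\theta,\ \sin2\theta),
$$

and $g_\theta(k)=0$ for $k>4$. Its Fourier series is at least $1/5$, so $K(\cdot,\theta)=\tilde g_\theta$ is a correlation function.

This function is smooth in $\theta$ and supported in $[-5,5]$, so condition (A3) of [16] holds to every order. The map $\theta\mapsto(\cos\theta,\sin\theta)$ is bi-Lipschitz on an interval of length $5<2\pi$. Hence their condition (A2) holds with $r_1=2$ for $n\ge4$.

The objective depends on the data only through five sample autocovariances, and these converge in probability. Therefore $F_n$ converges uniformly on $\Omega$, in probability, to

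$$
F(\phi,\theta)=\phi\Big(1+\frac{\cos\theta+\cos2\theta}{50}\Big)-\frac{13}{25}\phi^2 .
$$

At $(25/26,\pi)$ the gradient of $F$ vanishes and the Hessian is $\operatorname{diag}(-26/25,\,-3/52)$. On a small disc about this point, $F$ is strictly larger at the center than anywhere on the boundary. With probability tending to one the same is true of $F_n$, which then has a local maximum inside the disc. ∎

### Proof of Theorem 3.3

Write $R_\eta(r)$ for the covariance at distance $r$, and let $\mu_n=n^{-1}\sum_{i,j}\delta_{|s_i-s_j|}$. Condition (B3) follows from Lemma A.4(a). Put $r_1=\max(I_1\cup I_2\cup I_3)$.

**Claim 1.** *There is $c>0$ such that, for all designs satisfying Assumptions 2.1 and 3.2 and all $\eta,\eta'\in\Omega$,*

$$
\int_{[0,r_1]}(R_{\eta'}-R_\eta)^2\,d\mu_n\ge c|\eta'-\eta|^2,\qquad
\Big|\int(R_{\eta'}-R_\eta)\nabla R_\eta\,d\mu_n\Big|\ge c|\eta'-\eta|.
$$

*Proof of Claim 1.* Suppose that one of the two inequalities fails for every $c$. Then there are design measures $\mu^{(k)}$ and parameters $\eta_k\ne\eta_k'$ along which the corresponding ratio tends to zero. Since $\mu^{(k)}[0,r]\le\kappa(1+r)^d$, we may pass to a subsequence along which $\mu^{(k)}\to\mu$ vaguely on $[0,\infty)$ and

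$$
\eta_k\to\eta_*,\qquad\eta_k'\to\eta_*',\qquad\frac{\eta_k'-\eta_k}{|\eta_k'-\eta_k|}\to e .
$$

The intervals $I_l$ are compact, so $\mu(I_l)\ge c_1$.

The functions $f_k=(R_{\eta_k'}-R_{\eta_k})/|\eta_k'-\eta_k|$ converge locally uniformly to a function $f$. If $\eta_*'\ne\eta_*$, then $f$ is a positive multiple of $R_{\eta_*'}-R_{\eta_*}$. Otherwise $f=e^\top\nabla R_{\eta_*}$. In both cases Lemma A.4 shows that $f$ has at most two positive zeros. Thus $f$ has no zero on some $I_l$, which rules out failure of the first inequality.

Suppose that the second inequality fails. We have $|f_k\nabla R_{\eta_k}|\le C(1+r)^{-2\alpha}$ with $2\alpha>d$. By (A.2) the tails of the integrals are uniformly small, so passing to the limit gives

$$
\int f\,\nabla R_{\eta_*}\,d\mu=0.\tag{5.5}
$$

Let $f$ change sign at exactly $j\le2$ positive points. Choose a nontrivial combination $\chi$ of the first $j+1$ components of $\nabla R_{\eta_*}$ that vanishes at those points. By Lemma A.4(c), these are the only positive zeros of $\chi$, and they are simple. After replacing $\chi$ by $-\chi$ if necessary, $f\chi\ge0$ on $[0,\infty)$ and $f\chi>0$ on $I_l$. Then $\int f\chi\,d\mu>0$, which contradicts (5.5). This proves the claim.

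The first inequality of the claim is (B2). Next let $\partial$ be any partial derivative in $\eta$ of order one or two. By Lemma A.4(a), the family $\partial R_n(\eta)$ has constants as in (5.3), and the same bounds hold for the two norms of $\Sigma^{1/2}\partial R_n(\eta_0)\Sigma^{1/2}$. Apply (A.3) at $\eta_0$, Lemma A.2 on $\Omega$, and a union bound. With probability at least $1-e^{-t}$,

$$
\max_\partial\ \sup_{\eta\in\Omega}\frac1n|Q(\partial R_n(\eta))|\le Ct\,\psi_n(2\beta-1).\tag{5.6}
$$

With $Q$ applied componentwise,

$$
\nabla F_n(\eta)=\int(R_{\eta_0}-R_\eta)\nabla R_\eta\,d\mu_n+\frac1nQ(\nabla R_n(\eta)).
$$

Claim 1 and (5.6) give the stated bound at every zero of $\nabla F_n$.

Differentiating once more,

$$
\nabla^2F_n(\eta)=-\int\nabla R_\eta\nabla R_\eta^\top d\mu_n+\int(R_{\eta_0}-R_\eta)\nabla^2R_\eta\,d\mu_n+\frac1nQ(\nabla^2R_n(\eta)).
$$

The first term is at most $-M^2I$ by (B2). The second has norm at most $C|\eta-\eta_0|$. Take $t=\psi_n(2\beta-1)^{-1/2}$, which tends to infinity. On the event (5.6) and for large $n$, the function $F_n$ is strictly concave on a fixed ball about $\eta_0$, and this ball contains all stationary points. So there is at most one. By Theorem 3.1, the global maximizer is interior, and hence stationary, with probability tending to one. ∎

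### Proof of Theorem 3.4

For part (a), let $A=R_n^\rho(\eta)-R_n^\rho(\eta')$. Its absolute row sums give $\|A\|\le L\kappa(1+\rho)^d|\eta-\eta'|$. By Lemma A.1,

$$
\{\operatorname{tr}(\Sigma A\Sigma A)\}^{1/2}\le\|\Sigma A\|_F\le\|A\|\,\|\Sigma\|_F\le Cn\psi_n(\beta)|\eta-\eta'|.
$$

Proposition A.1 with $L_F=L_{\rm op}=Cn\psi_n(\beta)$ proves (a).

The upper bounds in (b) follow from (a), Theorem 3.1 and $\operatorname{diam}\Omega\le C$. For the lower bounds we use the design $\{1,\dots,N\}^d$ and $\mathcal I=[1,4]$. When $\Theta$ is a single point, the diagonal entries give (B2) with $M=1$.

**Claim 1.** $\mathcal R_n(\infty)\ge c\,\psi_n(2\beta-1)$.

*Proof of Claim 1.* Let $\Theta$ be a point and let $\phi_0=2$. If $\alpha\ne d/2$, apply Corollary 3.1 to $K(h)=(1+|h|^2)^{-\alpha/2}$. If $\alpha=d/2$, take

$$
K(h)=(1-n^{-1/2})T(h)+n^{-1/2}T(h/N).
$$

This satisfies (B3) with a constant depending only on $d$. Its matrix $K_n$ obeys

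$$
\|K_n\|_F^2\le2n,\qquad\|K_n\|\ge n^{-1}\mathbf 1^\top K_n\mathbf 1\ge(2/3)^d\sqrt n .
$$

Theorem 3.2 with $G=4K_n$ shows that the error exceeds a positive constant with probability at least $1/2$. This proves the claim.

To bound $\mathcal R_n^*$ we use Le Cam's two point method [21, Chapter 2]. If the laws at $\eta$ and $\eta'$ have $\mathrm{KL}\le1/2$, their total variation distance is at most $1/2$. Under one of the two, any estimator then errs by at least $|\eta-\eta'|/2$ with probability at least $1/4$.

For $\alpha>d/2$, use the model of Claim 1 with $\phi=2(1+n^{-1/2})$ and $\phi'=2$. The data are a fixed linear image of $n$ independent $\mathcal N(0,\phi)$ variables, so (A.4) gives $\mathrm{KL}\le1/4$. Hence $\mathcal R_n^*\ge cn^{-1/2}$.

Now let $\alpha\le d/2$. We place the spectral mass that depends on the parameter near a small set of frequencies whose exponential sums nearly cancel. This is a finite analogue of a Salem measure [12]. The frequencies come from the following consequence of Katz's character sum estimate [14], due to Andersson [1, Lemma 1].

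> For every prime power $q$ and integer $B\ge2$ there are complex numbers $z_1,\dots,z_q$ of modulus one such that $\big|\sum_{k=1}^qz_k^u\big|\le(B-1)\sqrt q$ for $u=1,\dots,q^B-2$.

Set $J=1$ if $\alpha<d/2$, and $J=\lfloor\frac12\log_2N\rfloor$ if $\alpha=d/2$. For $1\le j\le J$ let $\ell_j=2^{1-j}N$, so that $\sqrt N\le\ell_j\le N$. For large $N$, choose a power of two $q_j$ with

$$
N^{\alpha/2}\le\ell_j^{2\alpha}/J^2\le q_j\le2\ell_j^{2\alpha}/J^2 .
$$

With $B=\lceil2d/\alpha\rceil+1$ we have $q_j^B-2\ge(2N)^d$ for large $N$.

For $h\in\mathbb Z^d$ put $u(h)=\sum_{k=1}^d(2N)^{k-1}h_k$. If $0<|h|_\infty<2N$, then $0<|u(h)|<(2N)^d$. Let $z_{jk}$ be the numbers above for $q=q_j$, and define

$$
P_j(h)=\frac1{q_j}\operatorname{Re}\sum_{k=1}^{q_j}z_{jk}^{u(h)}=\frac1{q_j}\sum_{k=1}^{q_j}\cos(\omega_{jk}^\top h),
$$

where the vectors $\omega_{jk}$ exist because $u$ is linear. Then $P_j$ is positive definite, $P_j(0)=1$, and

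$$
|P_j(h)|\le BJ\ell_j^{-\alpha}\qquad\text{for }0<|h|_\infty<2N.\tag{5.7}
$$

For $\theta\in[0,1]$ let $W_\theta=T+\theta\,T*T$. Both $T$ and $T*T$ are positive definite, take values in $[0,1]$ and vanish outside $(-2,2)^d$. Also $(T*T)(0)=b:=(2/3)^d$. Define on $\mathbb Z^d$

$$
g_\theta(h)=T(h/2)+\frac1J\sum_{j=1}^JP_j(h)\,W_\theta(h/\ell_j).
$$

This sequence is positive definite and finitely supported, with $g_\theta(0)=2+b\theta$. Using (5.2), set $K(\cdot,\theta)=\tilde g_\theta/(2+b\theta)$. If $m>1$, identify $[0,1]$ with a unit segment in $\mathbb R^m$.

**Claim 2.** *For large $N$, this family satisfies Assumption 3.1 with $r_1=1$ and with $M,L$ depending only on $d$ and $\alpha$.*

*Proof of Claim 2.* Write $g_\theta(h)=T(h/2)+\varepsilon_0(h)+\theta\varepsilon_1(h)$. For $h\ne0$, (5.7) and a geometric sum give

$$
\max\{|\varepsilon_0(h)|,|\varepsilon_1(h)|\}\le B\sum_{j:\,2\ell_j>|h|_\infty}\ell_j^{-\alpha}\le C\min\{|h|^{-\alpha},N^{-\alpha/2}\}.
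$$

This yields (B3) on $\mathbb Z^d$. It extends to $\mathbb R^d$ because (5.2) is a convex combination of values at neighboring lattice points.

At the first coordinate vector $e$ we have $T(e/2)=1/2$. For large $N$, therefore,

$$
\partial_\theta K(e,\theta)=\frac{2\varepsilon_1(e)-b\varepsilon_0(e)-b/2}{(2+b\theta)^2}\le-\frac b{36}.
$$

Every site has a neighbor at lag $\pm e$, so Remark 3.1 gives (B2). This proves the claim.

**Claim 3.** *Let $\mathbb P_\theta$ be the law of $Y$ at $\eta=(2+b\theta,\theta)$. Then $\mathrm{KL}(\mathbb P_\tau\|\mathbb P_0)\le C\tau^2/\psi_n(\beta)^2$ for $\tau\in[0,1]$.*

*Proof of Claim 3.* Under $\mathbb P_\theta$ the covariance on the lattice is $g_\theta$. The observation at site $s$ can thus be represented as

$$
U(s)+\sum_{j=1}^J\frac1{\sqrt{Jq_j}}\sum_{k=1}^{q_j}\Big\{\cos(\omega_{jk}^\top s)\,X_{jk}(s/\ell_j)+\sin(\omega_{jk}^\top s)\,X'_{jk}(s/\ell_j)\Big\}.
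$$

All the fields here are independent, centered and Gaussian. The field $U$ has covariance $T(\cdot/2)$, and each $X_{jk}$ and $X'_{jk}$ has covariance $W_\theta$. The coefficients do not depend on $\theta$, and the fields with index $j$ are evaluated only in $[0,N/\ell_j]^d$. The data processing inequality and Lemma A.3 give

$$
\mathrm{KL}(\mathbb P_\tau\|\mathbb P_0)\le\sum_{j=1}^J2q_j\,\frac{\tau^2}4\Big(\frac{3N}{\ell_j}\Big)^d\le3^d\tau^2\,\frac n{J^2}\sum_{j=1}^J\ell_j^{2\alpha-d}.
$$

The right side equals $3^d\tau^2n^{2\beta}$ if $\alpha<d/2$, and $3^d\tau^2n/J$ if $\alpha=d/2$. In the second case $J\asymp\ln n$. This proves the claim.

Choose $\tau=c\,\psi_n(\beta)$ with $c$ so small that $\tau\le1$ and the divergence is at most $1/2$. The two parameters are at distance at least $\tau$, so $\mathcal R_n^*\ge\tau/8$. Since $\mathcal R_n^*\le\mathcal R_n(\rho)$, the theorem follows. ∎

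### Proof of Theorem 3.5

Condition (B2) gives $H_n\succeq M^2I$. Condition (B3) gives $|\nabla_\eta R|\le L(1+|h|)^{-\alpha}$, so $H_n$ and $V_n$ are bounded by Lemma A.1.

Fix $\alpha'\in(3d/4,\alpha)$. Treating large and bounded $h$ separately shows that

$$
\varepsilon(r):=\sup_{|\eta-\eta_0|\le r}\ \sup_h\,(1+|h|)^{\alpha'}\,|\nabla_\eta R(h,\eta)-\nabla_\eta R(h,\eta_0)|\to0\qquad(r\to0).
$$

Fix $u_*>0$. For $|u|\le u_*$ and large $n$, write

$$
D_{\eta_0+u/\sqrt n}=n^{-1/2}\Big(\sum_ku_k\dot R_k+A_u\Big).
$$

Then $A_0=0$, and the mean value theorem gives

$$
|(A_u-A_{u'})_{ij}|\le\varepsilon(u_*/\sqrt n)\,|u-u'|\,(1+|s_i-s_j|)^{-\alpha'}.
$$

Lemma A.1, (5.3) and Lemma A.2, all with exponent $\alpha'$, yield $\sup_u\|A_u\|_F=o(\sqrt n)$ and $\sup_u|Q(A_u)|=o_{\mathbb P}(\sqrt n)$.

Let $Z_n=n^{-1/2}[Q(\dot R_k)]_k$, which has covariance $V_n$. By (5.1), uniformly in $|u|\le u_*$,

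$$
n\{F_n(\eta_0+u/\sqrt n)-F_n(\eta_0)\}=u^\top Z_n-\tfrac12u^\top H_nu+o_{\mathbb P}(1).
$$

The vector $H_n^{-1}Z_n$ is bounded in probability, and so is $\hat u=\sqrt n(\hat\eta_n-\eta_0)$ by Theorem 3.1. Comparing the objective at these two points gives $\hat u=H_n^{-1}Z_n+o_{\mathbb P}(1)$.

Every fixed linear combination of the entries of $Z_n$ has the law of $\sum_i\gamma_i(\xi_i^2-1)$ with independent standard Gaussian $\xi_i$. Here $\sum_i\gamma_i^2=O(1)$, and $\max_i|\gamma_i|\le C\lambda_n^2/\sqrt n\to0$ because $\beta>3/4$. Along any subsequence on which $H_n\to H$ and $V_n\to V$, the Lindeberg theorem gives $\hat u\Rightarrow\mathcal N(0,H^{-1}VH^{-1})$. Every subsequence contains one of this kind, which proves the theorem. ∎

## Appendix: Auxiliary results

The first lemma collects the norms of the envelope matrix.

**Lemma A.1.** *Under Assumption 2.1, $\|E\|\le C\lambda_n$ and $\|E\|_F\le Cn\psi_n(\beta)$. If $\alpha>d/2$, then also $\|E^2\|_F\le Cn\psi_n(2\beta-1)$.*

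*Proof.* The distance $r$ from $s_i$ to its $k$th nearest site, counting $s_i$ itself, satisfies $k\le\kappa(1+r)^d$. Hence, for $\gamma>0$,

$$
\sum_j(1+|s_i-s_j|)^{-\gamma}\le C\sum_{k=1}^nk^{-\gamma/d}.\tag{A.1}
$$

Taking $\gamma=\alpha$ and $\gamma=2\alpha$ gives the first two bounds. Summation over dyadic shells gives

$$
\begin{aligned}
\sum_{j:\,|s_j-s_i|\le r}(1+|s_i-s_j|)^{-\gamma}&\le C(1+r)^{d-\gamma}&&(\gamma<d),\\
\sum_{j:\,|s_j-s_i|>r}(1+|s_i-s_j|)^{-\gamma}&\le C(1+r)^{d-\gamma}&&(\gamma>d).
\end{aligned}\tag{A.2}
$$

Let $d/2<\alpha<d$, put $r=|s_i-s_j|/2$, and consider $(E^2)_{ij}=\sum_kE_{ik}E_{kj}$. If $|s_k-s_i|\le r$, then $E_{kj}\le(1+r)^{-\alpha}$. By (A.2), these terms contribute at most $C(1+r)^{d-2\alpha}$. The same holds for the terms with $|s_k-s_j|\le r$. The remaining terms obey the same bound, by the Cauchy–Schwarz inequality and (A.2) with $\gamma=2\alpha$. Thus

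$$
(E^2)_{ij}\le C(1+|s_i-s_j|)^{-(2\alpha-d)},
$$

and (A.1) with $\gamma=2(2\alpha-d)$ gives the third bound.

If $\alpha\ge d$, bound $E$ entrywise by the matrix with exponent $7d/8$. This gives $\|E^2\|_F\le C\sqrt n$. ∎

The next two results use the standard chaining and peeling arguments [22]. They rest on the Hanson–Wright inequality [20]: for symmetric $A$ and $x>0$, with probability at least $1-2e^{-x}$,

$$
|Q(A)|\le C\big(\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\sqrt x+\|\Sigma^{1/2}A\Sigma^{1/2}\|\,x\big),\tag{A.3}
$$

where $C$ is an absolute constant.

**Lemma A.2.** *Let $\mathcal U\subset\mathbb R^p$ lie in the ball of radius $r$ about $u_0\in\mathcal U$, and let $(A_u)_{u\in\mathcal U}$ have constants $(L_F,L_{\rm op})$. There is $C_0=C_0(p)$ such that, for $t\ge1$, with probability at least $1-e^{-t}$,*

$$
\sup_{u\in\mathcal U}|Q(A_u-A_{u_0})|\le C_0r(L_F\sqrt t+L_{\rm op}t).
$$

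*Proof.* Choose $2^{-k}r$-nets $\mathcal U_k\subset\mathcal U$ with $\mathcal U_0=\{u_0\}$ and $\#\mathcal U_k\le(3\cdot2^k)^p$. Link each point of $\mathcal U_k$ to a nearest point of $\mathcal U_{k-1}$, and apply (A.3) to each link with $x_k=t+4pk$. The total failure probability is at most

$$
2e^{-t}\sum_{k\ge1}(6e^{-4})^{pk}\le e^{-t}.
$$

Outside this event, the sum along any chain is at most

$$
C\sum_{k\ge1}2^{1-k}r\,(L_F\sqrt{x_k}+L_{\rm op}x_k)\le C_0r(L_F\sqrt t+L_{\rm op}t).
$$

The union of the nets is dense in $\mathcal U$, and $u\mapsto Q(A_u)$ is almost surely continuous. ∎

**Proposition A.1.** *Assume (B1) and (B2). Let $r_1\le\rho\le\infty$, and let $R_n^\rho(\eta)$ have positive constants $(L_F,L_{\rm op})$. For $t\ge1$, with probability at least $1-e^{-t}$, every $\eta$ with $F_n^\rho(\eta)\ge F_n^\rho(\eta_0)$ satisfies*

$$
|\eta-\eta_0|\le r:=\frac{8C_0(L_F\sqrt t+L_{\rm op}t)}{nM^2}.
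$$

*Proof.* For each $j\ge1$, apply Lemma A.2 on $\{\eta\in\Omega:|\eta-\eta_0|\le2^jr\}$ with $t+j$ in place of $t$. All these bounds hold together with probability at least $1-e^{-t}$.

Suppose that they hold and that $2^{j-1}r<|\eta-\eta_0|\le2^jr$. Since $t+j\le2^jt$,

$$
Q(D_\eta)\le C_04^jr(L_F\sqrt t+L_{\rm op}t)=\tfrac12nM^2(2^{j-1}r)^2<\tfrac12\|D_\eta\|_F^2 .
$$

By (5.1), $F_n^\rho(\eta)<F_n^\rho(\eta_0)$. ∎

The following lemma bounds the information in one of the fields used in the minimax construction. The bound does not depend on the number of observation points.

**Lemma A.3.** *Let $\mathbb Q_\theta$ be the law of a centered Gaussian field with covariance $W_\theta=T+\theta\,T*T$, restricted to a finite subset of $[0,\Lambda]^d$. Then $\mathrm{KL}(\mathbb Q_\tau\|\mathbb Q_0)\le\tau^2(\Lambda+2)^d/4$ for $\tau\ge0$.*

*Proof.* For $x\ge0$,

$$
\mathrm{KL}\big(\mathcal N(0,1+x)\,\|\,\mathcal N(0,1)\big)=\tfrac12\{x-\ln(1+x)\}\le x^2/4.\tag{A.4}
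$$

Periodize $W_\theta$ with period $S=\Lambda+2$ in each coordinate. This leaves it unchanged on $[-\Lambda,\Lambda]^d$. The periodized function has the nonnegative, summable Fourier coefficients

$$
S^{-d}\,\hat T(\xi)\{1+\theta\hat T(\xi)\},\qquad\xi\in(2\pi/S)\mathbb Z^d .
$$

The field can therefore be realized as a real trigonometric series with one independent Gaussian coefficient for each $\xi$. Under $\tau$ and $0$, the variances of that coefficient either both vanish or have ratio $1+\tau\hat T(\xi)$. Data processing, (A.4) and Parseval's identity give

$$
\mathrm{KL}(\mathbb Q_\tau\|\mathbb Q_0)\le\frac{\tau^2}4\sum_\xi\hat T(\xi)^2=\frac{\tau^2}4S^d\int T^2\le\frac{\tau^2S^d}4.\qquad∎
$$

The last lemma shows that the parameter derivatives of the families (3.3) form Chebyshev systems. Counting zeros in this way, and matching sign changes as in the proof of Theorem 3.3, are classical tools of approximation theory [6, 13].

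**Lemma A.4.** *Each family in (3.3) has the following properties.*

*(a) The function $R_\eta(r)$ and its $\eta$-derivatives up to order three are continuous on $[0,\infty)\times\Omega$ and bounded by $C(1+r)^{-\alpha}$.*

*(b) If $\eta\ne\eta'$, then $R_\eta-R_{\eta'}$ has at most two zeros in $(0,\infty)$.*

*(c) For $k=1,2,3$, a nontrivial combination of the first $k$ of $\partial_\phi R_\eta,\ \partial_aR_\eta,\ \partial_\nu R_\eta$ has at most $k-1$ zeros in $(0,\infty)$, counted with multiplicity.*

*Proof.* Consider first the powered exponential family. Part (a) follows by differentiation. For (b), the function

$$
\ln(R_\eta/R_{\eta'})=\ln(\phi/\phi')-ar^\nu+a'r^{\nu'}
$$

is either a nonzero constant or has at most one critical point, so Rolle's theorem applies.

For (c), the three derivatives are nonzero constant multiples of $R_\eta$, $r^\nu R_\eta$ and $r^\nu(\ln r)R_\eta$. A nonconstant function $b_0+b_1r^\nu+b_2r^\nu\ln r$ has derivative $r^{\nu-1}(b_1\nu+b_2+b_2\nu\ln r)$. This derivative has no zero if $b_2=0$, and one simple zero otherwise. Rolle's theorem gives (c).

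The other two families are Gaussian scale mixtures:

$$
R_\eta(r)=\int_0^\infty\exp(-r^2u^{\sigma})\,w_\eta(u)\,du,\qquad w_\eta(u)=\frac{\phi a^\nu}{\Gamma(\nu)}u^{\nu-1}e^{-au},
$$

with $\sigma=-1$ for the Matérn family and $\sigma=1$ for the rational quadratic family. Part (a) follows by dominated convergence from

$$
e^{-r^2x}\le C(1+x)^{\alpha/2}(1+r)^{-\alpha},\qquad x>0.
$$

When $\sigma=1$, integrability at $u=0$ uses $\alpha<2\min_\Omega\nu$.

For (b) and (c) we use Laguerre's rule of signs. Suppose that $w$ is continuous and integrable on $(0,\infty)$, has finitely many zeros and changes sign $j$ times. Then $f(y)=\int_0^\infty e^{-yx}w(x)\,dx$ has at most $j$ positive zeros, counted with multiplicity. This is clear for $j=0$. If $w$ changes sign at $x_1$, then

$$
\{e^{yx_1}f(y)\}'=e^{yx_1}\int_0^\infty e^{-yx}(x_1-x)w(x)\,dx .
$$

The new weight has one sign change fewer, and it is still integrable against $e^{-yx}$ for every $y>0$, which is all the argument needs. Induction and Rolle's theorem prove the rule. The substitutions $y=r^2$ and $x=u^\sigma$ preserve both counts.

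Now $w_\eta-w_{\eta'}$ has the sign of $\ln(w_\eta/w_{\eta'})$. This is a nontrivial combination of $1,u,\ln u$, so it has at most two zeros. That proves (b).

Finally, the derivatives of $w_\eta$ in $\phi$, $a$ and $\nu$ are $w_\eta$ multiplied by

$$
\frac1\phi,\qquad\frac\nu a-u,\qquad\ln a-\frac{\Gamma'(\nu)}{\Gamma(\nu)}+\ln u .
$$

A nontrivial combination of the first $k$ of these has at most $k-1$ zeros, and the rule gives (c). ∎

## References

[1] J. Andersson, On some power sum problems of Montgomery and Turán, *Int. Math. Res. Not.* (2008); arXiv:0706.4131.

[2] M. Anitescu, J. Chen, M. L. Stein, An inversion-free estimating equations approach for Gaussian process models, *J. Comput. Graph. Statist.* 26 (2017).

[3] F. Avram, On bilinear forms in Gaussian random variables and Toeplitz matrices, *Probab. Theory Related Fields* 79 (1988).

[4] F. Bachoc, Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes, *J. Multivariate Anal.* 125 (2014).

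[5] F. Bachoc, Asymptotic analysis of maximum likelihood estimation of covariance parameters for Gaussian processes: an introduction with proofs, arXiv:2009.07002.

[6] D. Braess, *Nonlinear Approximation Theory*, Springer, 1986.

[7] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8 (2001).

[8] N. Cressie, *Statistics for Spatial Data*, Wiley, 1993.

[9] R. Dahlhaus, Efficient parameter estimation for self-similar processes, *Ann. Statist.* 17 (1989).

[10] R. Fox, M. S. Taqqu, Central limit theorems for quadratic forms in random variables having long-range dependence, *Probab. Theory Related Fields* 74 (1987).

[11] J. R. M. Hosking, Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series, *J. Econometrics* 73 (1996).

[12] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, 1985.

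[13] S. Karlin, W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[14] N. M. Katz, An estimate for character sums, *J. Amer. Math. Soc.* 2 (1989), 197–200.

[15] H. Keshavarz, X. Nguyen, C. Scott, Local inversion-free estimation of spatial Gaussian processes, *Electron. J. Stat.* 13 (2019); arXiv:1811.12602.

[16] H. Keshavarz, C. Scott, X. Nguyen, On the consistency of inversion-free parameter estimation for Gaussian random fields, *J. Multivariate Anal.* 150 (2016); arXiv:1601.03822.

[17] S. N. Lahiri, Y. Lee, N. Cressie, On asymptotic distribution and asymptotic efficiency of least squares estimators of spatial variogram parameters, *J. Statist. Plann. Inference* 103 (2002).

[18] F. Lavancier, A. Philippe, Some convergence results on quadratic forms for random fields and application to empirical covariances, *Probab. Theory Related Fields* 149 (2011), 493–514.

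[19] K. V. Mardia, R. J. Marshall, Maximum likelihood estimation of models for residual covariance in spatial regression, *Biometrika* 71 (1984).

[20] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.* 18 (2013).

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[22] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
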